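# THE SMOOTHING FLOOR IN NONSMOOTH NONCONVEX–PŁ MINIMAX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomized smoothing is the usual way to handle a nonsmooth variable in minimax optimization. The hybrid method ZOFOSGDA applies it to the outer variable when the inner objective satisfies a projected Polyak–Łojasiewicz (PŁ) condition. Its bound on the smoothed stationarity residual contains a term, proportional to the smoothing radius δ, that further iterations do not reduce. Yet on compact domains this residual always has a zero. We ask whether any efficient algorithm can remove the term, and show that none can. Let ℓ be the Lipschitz constant of the inner gradient and κ the PŁ condition number. Residual $O(\kappa\ell\delta)$ is attainable with polynomially many stochastic queries. For a universal $c>0$, residual $c\kappa\ell\delta$ requires $\exp(\Omega(\sqrt{d_1}))$ exact queries from every randomized algorithm, where $d_1$ is the outer dimension. The same threshold holds when both players use the smoothed objective, although that problem is tractable at every accuracy under inner concavity. In the hard instances the original problem is trivial, so the entire difficulty is created by smoothing.

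## 1 INTRODUCTION

Minimax models of robust learning often involve hinge losses or ReLU networks, and are therefore nonsmooth in the model parameters. A common remedy is to average the objective over a ball of radius δ and solve the resulting smooth problem. In minimization, stationary points of the average can be approximated to any accuracy ε with polynomially many queries (Lin et al., 2022). Shi & Luo (2026) obtain the analogous result for minimax problems with a concave inner objective.

Anonymous (2026) replaces concavity by a projected-PŁ condition. Their method, ZOFOSGDA, descends the smoothed objective $f_\delta$ in $x$ and ascends the original objective $f$ in $y$. Their Theorem 5.4 bounds the corresponding squared residual $\mathcal R_\delta^2$ by vanishing terms plus $O(\delta^2)$. This last term confines their guarantees to the regime $\delta\le c_\delta\epsilon$.

The term might come from the proof, from the algorithm, or from the mismatch between the objectives seen by the two players. It cannot come from a lack of solutions, because on compact domains $\mathcal R_\delta$ vanishes somewhere. We therefore ask: *at a given smoothing radius, how small can an efficient algorithm make the residual?* We call this level the smoothing floor.

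Table 1: Smoothing floors. $\mathcal R_\delta$ is the ZOFOSGDA residual, and $\mathcal S_\delta$ is the residual when both players use $f_\delta$. NC and C denote outer nonconvexity and inner concavity. Shi & Luo smooth both variables.

| Ref. | Objective | Residual | Polynomially many queries | Exponentially many queries |
|---|---|---|---|---|
| Shi & Luo (2026) | NC–C | smoothed game | any $\epsilon>0$ | – |
| Anonymous (2026) | NC–PŁ | $\mathcal R_\delta$ | $O(\kappa^{3/2}\ell\delta)$ | – |
| This work | NC–PŁ | $\mathcal R_\delta,\mathcal S_\delta$ | $O(\kappa\ell\delta)$ | $c\kappa\ell\delta$ |
| This work | NC–PŁ, $\ell_x$-smooth in $x$ | $\mathcal R_\delta,\mathcal S_\delta$ | $O(\min\{\kappa\ell,\ell_x\}\delta)$ | $c\min\{\kappa\ell,\ell_x\}\delta$ |
| This work | NC–C | $\mathcal R_\delta$ | $O(\ell\delta)$ | $c\ell\delta$ |

We make two contributions, listed in Table 1.

1. We determine the floor up to a universal constant. A sharper tracking bound shows that ZOFOSGDA reaches $O(\kappa\ell\delta)$. An exponential lower bound shows that no efficient method improves on this by more than a constant factor.
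2. We identify its causes. The mismatch between the players produces a floor of order $\ell\delta$, even under strong concavity. Removing the mismatch eliminates the floor for concave problems but leaves it intact for PŁ problems. The factor κ disappears if the objective is either concave in $y$ or ℓ-smooth in $x$.

## 2 RELATED WORK

### 2.1 NONSMOOTH OPTIMIZATION

Zhang et al. (2020) established Goldstein stationarity as a tractable target for Lipschitz functions. Lin et al. (2022) reach it through stationarity of the smoothed function, and Kornowski & Shamir (2024) improve the query bound to $O(d\delta^{-1}\epsilon^{-3})$. These results impose no relation between δ and ε.

### 2.2 MINIMAX OPTIMIZATION

For smooth objectives, inner PŁ geometry gives polynomial rates (Yang et al., 2020), and Pan & Li (2026) prove a tight polynomial lower bound for deterministic methods.

Exponential lower bounds are known for problems without such structure. They originate in the fixed-point construction of Hirsch et al. (1989), whose Euclidean versions are due to Rubinstein (2016) and Attias et al. (2025). Daskalakis et al. (2021) prove hardness of minimax stationarity under joint constraints. For product constraints, Bernasconi & Castiglioni (2026) prove PPAD-hardness, and Bernasconi et al. (2026) prove a $2^{d^{\Omega(1)}}$ query bound at inverse-polynomial accuracy. The last two works are the closest to ours technically. Appendix A describes what we take from them.

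## 3 PRELIMINARIES

### 3.1 NOTATIONS

Unmarked norms are Euclidean or operator norms, and $\mathbb B$ is the unit ball. The letters $c,C$ denote positive universal constants that may change between occurrences. Write $\mathcal X_r=\mathcal X+r\mathbb B$ and
$$\mathcal G_{x,\gamma}(x,h)=\frac{x-\mathcal P_{\mathcal X}(x-\gamma h)}{\gamma},\qquad \mathcal G_{y,\lambda}(y,h)=\frac{\mathcal P_{\mathcal Y}(y+\lambda h)-y}{\lambda},$$
where $\mathcal P$ is Euclidean projection. Both mappings are 1-Lipschitz in $h$, and their norms are nonincreasing in the stepsize (Beck, 2017, Theorem 10.9).

### 3.2 PROBLEM SETTING AND ASSUMPTIONS

We study $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y)$ in the setting of Anonymous (2026). The set $\mathcal X\subseteq\mathbb R^{d_1}$ is closed and convex, and $\mathcal Y\subseteq\mathbb R^{d_2}$ is compact and convex. Let $\Phi(x)=\max_{y\in\mathcal Y}f(x,y)$, and fix $0<\delta<\bar\delta$.

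**Assumption 3.1.** The following hold on $\mathcal X_{\bar\delta}\times\mathcal Y$.

1. The function $f$ is $L$-Lipschitz, and Φ is bounded below.
2. The gradient $\nabla_yf$ exists and is ℓ-Lipschitz in $(x,y)$.
3. For some $\mu,\bar\lambda>0$ and all $0<\lambda\le\bar\lambda$,
$$\tfrac12\|\mathcal G_{y,\lambda}(y,\nabla_yf(x,y))\|^2\ge\mu\,[\Phi(x)-f(x,y)].$$

Set $\kappa=\ell/\mu$. Decreasing μ if necessary, we assume $\kappa\ge1$.

**Assumption 3.2 (Oracles for upper bounds).** On the same domain we can query unbiased sample values $f(x,y;\xi)$, which are $L(\xi)$-Lipschitz with $\mathbb E L(\xi)^2\le L^2$. We can also query unbiased estimates of $\nabla_yf$ with variance at most $\sigma^2$.

Our lower bounds allow a stronger oracle. A *local query* to a $C^\infty$ function returns its exact value and all its derivatives at the chosen point.

### 3.3 BACKGROUND FOR RANDOMIZED SMOOTHING

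For $h$ uniform on $\mathbb B$, let $f_\delta(x,y)=\mathbb Ef(x+\delta h,y)$ and $\Phi_\delta(x)=\mathbb E\Phi(x+\delta h)$. We use the following standard facts (Lin et al., 2022; Anonymous, 2026, Lemmas 4.4, 5.3 and D.2).

- Both $\nabla_xf_\delta$ and $\nabla\Phi_\delta$ are $(L\sqrt{d_1}/\delta)$-Lipschitz in $x$, and $\nabla_xf_\delta$ is ℓ-Lipschitz in $y$.
- The gradient $\nabla_yf_\delta$ is ℓ-Lipschitz, and $\|\nabla_yf_\delta-\nabla_yf\|\le\ell\delta$.
- For $u$ uniform on the unit sphere, $\nabla_xf_\delta(x,y)=\frac{d_1}{\delta}\mathbb E[f(x+\delta u,y)u]$. The two-point estimator $\frac{d_1}{2\delta}[f(x+\delta u,y;\xi)-f(x-\delta u,y;\xi)]u$ is unbiased for this gradient and has variance at most $2d_1L^2$.
- The vector $\nabla\Phi_\delta(x)$ lies in the Goldstein subdifferential $\partial_\delta\Phi(x)$, the convex hull of the Clarke subgradients of Φ on $x+\delta\mathbb B$.

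## 4 THE SMOOTHED PROBLEM

### 4.1 STATIONARITY RESIDUALS

Fix any reference stepsizes $\gamma,\lambda\in(0,1/\ell]$. This range contains all stepsizes admitted by Anonymous (2026).

**Definition 4.1.** The *hybrid residual* is
$$\mathcal R_\delta(x,y)=\Big(\|\mathcal G_{x,\gamma}(x,\nabla_xf_\delta(x,y))\|^2+\|\mathcal G_{y,\lambda}(y,\nabla_yf(x,y))\|^2\Big)^{1/2}.$$
The *symmetric residual* $\mathcal S_\delta$ is the same expression with $\nabla_yf_\delta$ in place of $\nabla_yf$. The *value-function residual* is $\mathfrak r_\Phi(x)=\min_{h\in\partial_\delta\Phi(x)}\|\mathcal G_{x,\gamma}(x,h)\|$.

We have $|\mathcal R_\delta-\mathcal S_\delta|\le\ell\delta$. If $\mathcal X$ is compact, Brouwer's theorem applied to the projected updates shows that each of these two residuals has a zero.

### 4.2 OUTER-GRADIENT TRACKING

**Lemma 4.2 (Tracking).** Under Assumption 3.1, for $(x,y)\in\mathcal X\times\mathcal Y$ and $0<\lambda_0\le\min\{\bar\lambda,1/\ell\}$,
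$$\|\nabla\Phi_\delta(x)-\nabla_xf_\delta(x,y)\|\le2\kappa\big(\|\mathcal G_{y,\lambda_0}(y,\nabla_yf(x,y))\|+\ell\delta\big).$$

*Remark.* Corollary D.5 of Anonymous (2026) has a factor of order $\kappa^{3/2}$ here. The improvement comes from the usual path-length proof of the PŁ error bound (Karimi et al., 2016).

### 4.3 OBJECTIVES THAT BECOME HARD AFTER SMOOTHING

We work at radius 1, write $g_1$ for the smoothing of $g(x,z)$ in $x$, and rescale later. Both constructions add a term that vanishes near the best response $z^\star(x)$. The term has no effect on the value function. After smoothing it reappears, because no single $z$ is a best response to the whole ball around $x$.

**Proposition 4.3 (Arbitrary vector fields).** Let $F:\mathbb R^d\to\mathbb R^d$ be smooth, with $F,DF,D^2F$ bounded by $C_F$. Let $\psi_0$ be a fixed smooth, radial, compactly supported function that vanishes near 0 and equals 1 on the unit sphere. For some $A$ depending only on $C_F$, the function
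$$g(x,z)=\tfrac12\|x\|^2-\tfrac A2\|x-z\|^2-\psi_0(x-z)\langle F(z),x-z\rangle\tag{1}$$
is 1-strongly concave in $z$, and its Hessian is bounded in terms of $C_F$. Its maximizer is $z=x$, its value function is $\frac12\|x\|^2$, and
$$\nabla_xg_1(x,x)=x-F(x).$$

Thus the hybrid dynamics need not follow a gradient field, even against exact best responses. Here the effect depends on the mismatch between $g$ and $g_1$, since $g_1$ remains concave in $z$. The second construction does not depend on that mismatch. It uses a saddle whose critical points are hidden.

**Lemma 4.4 (Hidden saddle).** There are universal constants $k\in\mathbb N$ and $c_1>0$ with the following property. For all large $n$ and $m=(2k+1)n^2$, there is a random smooth function
$$G(a,b)=\tfrac12\|a\|^2-\tfrac12\|b\|^2+P(a,b),\qquad a,b\in\mathbb R^m,$$
with $|P|,\|\nabla P\|,\|\nabla^2P\|\le C$. Any randomized algorithm making at most $e^{n/3000}$ local queries outputs a point with $\|\nabla G\|\le c_1$ with probability at most $e^{-n/1000}$.

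Let $\psi_1$ be smooth and radial with values in $[0,1]$, equal to 0 on $\frac18\mathbb B$ and to 1 outside $\frac14\mathbb B$. For $x=(a,b,w)$ and $z=(z_1,z_2)$, define
$$g(x,z)=\tfrac12\|x\|^2-\tfrac14\|z_1-2b\|^2-\tfrac A2\|z_2-w\|^2+\psi_1(z_2-w)P(a,b-z_1).\tag{2}$$

*Remark.* Whenever the last term is active, the gradient in $z_2$ is large. This preserves the PŁ condition. When $w$ contains most of the coordinates, smoothing activates that term with high probability at every $(x,z)$. The outer player then faces a translate of $G$, whatever the inner player does.

## 5 CONVERGENCE GUARANTEES AND LOWER BOUNDS

For the upper bound it suffices to run ZOFOSGDA with epoch length one:
$$x_{t+1}=\mathcal P_{\mathcal X}(x_t-\gamma_0w_t),\qquad y_{t+1}=\mathcal P_{\mathcal Y}(y_t+\lambda_0v_t).\tag{3}$$
Here $w_t$ averages $B_x$ fresh two-point estimators, and $v_t$ averages $B_y$ fresh inner gradients. Set
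$$M=\frac{3L\sqrt{d_1}}{\delta}+2\ell,\qquad\lambda_0=\min\{\gamma,\lambda,\bar\lambda,1/M\},\qquad\gamma_0=\frac{\lambda_0}{384\kappa^2},$$
and define the potential $\Psi(x,y)=2\Phi_\delta(x)-f_\delta(x,y)$.

**Theorem 5.1 (Reaching the floor).** Suppose Assumptions 3.1 and 3.2 hold. Let $(\hat x,\hat y)$ be uniform among the first $T$ iterates of (3). Then
$$\mathbb E\big[\mathcal R_\delta(\hat x,\hat y)^2+\mathcal S_\delta(\hat x,\hat y)^2+\mathfrak r_\Phi(\hat x)^2\big]\le C\left(\frac{\Psi(x_0,y_0)-\inf_{\mathcal X}\Phi_\delta}{\gamma_0T}+\frac{d_1L^2}{B_x}+\frac{\kappa^2\sigma^2}{B_y}+\kappa^2\ell^2\delta^2\right).$$

**Corollary 5.2 (Smooth or concave objectives).** Under the same assumptions, for every $\epsilon>0$ the following expected residuals are attainable. The query count is polynomial in $d_1$, $1/\epsilon$, $1/\delta$ and the problem parameters.

1. If $\nabla_xf(\cdot,y)$ is $\ell_x$-Lipschitz for every $y$, with $\ell_x\ge\ell$, then $\mathcal R_\delta,\mathcal S_\delta\le\epsilon+2\ell_x\delta$.
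2. If $f$ is concave in $y$, then $\mathcal S_\delta\le\epsilon$ and $\mathcal R_\delta\le\epsilon+\ell\delta$.

The bound on $\mathcal S_\delta$ in part 2 is essentially known (Lin et al., 2020; Shi & Luo, 2026). We include it for comparison with our main result.

**Theorem 5.3 (Hardness below the floor).** There are universal constants $c,\kappa_0,d_0>0$ such that the following holds. Let $\ell,\delta>0$, $\kappa\ge\kappa_0$, $\ell_x\in[\ell,\infty]$ and $d_1\ge d_0$. There is a distribution over $C^\infty$ objectives on Euclidean balls $\mathcal X,\mathcal Y$, with $d_2\le d_1$, such that:

1. Every objective satisfies Assumption 3.1 with $\mu=\ell/\kappa$, $\bar\lambda=1/\ell$, $\bar\delta=2\delta$ and $L\le C\kappa^2\ell\delta$. Its gradient $\nabla_xf$ is $\ell_x$-Lipschitz.
2. The inner maximizer is unique and linear in $x$, and Φ is a positive multiple of $\|x\|^2$.
3. Any randomized algorithm making at most $e^{c\sqrt{d_1}}$ local queries outputs a feasible pair with
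$$\min\{\mathcal R_\delta,\mathcal S_\delta\}\le c\min\{\kappa\ell,\ell_x\}\,\delta$$
with probability at most $e^{-c\sqrt{d_1}}$.

*Remark.* Taking $\ell_x=\infty$ matches Theorem 5.1, and finite $\ell_x$ matches Corollary 5.2(1). No problem constant grows with the dimension. The origin solves the unsmoothed minimax problem exactly in every instance.

**Theorem 5.4 (Strongly concave objectives).** For all $\ell,\delta>0$ and $d_1=d_2\ge d_0$, there is a distribution over jointly ℓ-smooth objectives that are $c\ell$-strongly concave in $y$ and satisfy items 1 and 2 of Theorem 5.3 with $\kappa=\kappa_0$ and $\ell_x=\ell$. Any randomized algorithm making at most $e^{cd_1}$ local queries attains $\mathcal R_\delta\le c\ell\delta$ with probability at most $e^{-cd_1}$.

**Corollary 5.5 (Value-function residual).** For all $\ell,\delta>0$ and $\kappa\ge\kappa_0$, some strongly concave instance of Assumption 3.1 has exactly one zero of $\mathcal R_\delta$. At that zero, $\mathfrak r_\Phi\ge c\kappa\ell\delta$.

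*Remark.* The constants of Anonymous (2026) give $\mathfrak r_\Phi\le\epsilon$ when $\delta=O(\epsilon/(\kappa^3\ell))$. Theorem 5.1 extends this range to $\delta=O(\epsilon/(\kappa\ell))$. By Corollary 5.5, beyond that range even the unique rest point of the noiseless iteration can fail the criterion.

## 6 CONCLUSION

The smoothing floor for nonsmooth nonconvex–PŁ problems is $\Theta(\kappa\ell\delta)$, and ZOFOSGDA attains it. Below this level the smoothed problem has solutions that take exponentially many queries to find. The PŁ condition is therefore not a substitute for concavity once the outer variable is smoothed.

The lower bounds concern the smoothed residuals at a prescribed radius. Goldstein stationarity remains tractable, because one can use a smaller radius. We do not know whether $\sqrt{d_1}$ in Theorem 5.3 can be replaced by $d_1$.

## A STRUCTURAL DISTINCTION FROM PRIOR WORK

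The exponential bounds in Section 2.2 concern objectives that are themselves hard. Constructions (1) and (2) instead start from easy objectives and use smoothing to expose a hard problem.

To match the upper bound, that hard problem must have dimension-free Euclidean bounds on two derivatives. We therefore prove the versions we need, using ideas from earlier work. Lemma D.1 follows the hidden-path scheme of Hirsch et al. (1989) and Rubinstein (2016), with random directions as in Carmon et al. (2020). Lemma 4.4 adapts a device of Bernasconi & Castiglioni (2026) and Bernasconi et al. (2026). They nest one fixed-point problem inside another and replicate the inner one with a grid of quadratic coefficients. The potential Ψ has the form used by Yang et al. (2020) and Anonymous (2026).

## B PROOF ROADMAP

1. **Geometry.** Appendix C proves Lemma 4.2 and Proposition 4.3. It then rescales unit-radius constructions into instances of Assumption 3.1.
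2. **Hidden solutions.** Appendix D constructs a vector field with hidden zeros and derives Lemma 4.4.
3. **Main results.** Appendix E proves the descent estimate and applies the two constructions.

## C PROOFS FOR PROBLEM GEOMETRY AND SMOOTHING

### C.1 PROOF OF LEMMA 4.2

*Proof.* Fix $x'\in\mathcal X_{\bar\delta}$, and let $\mathcal Y^\star(x')$ be its set of inner maximizers. Run projected ascent on $f(x',\cdot)$ from $y_0=y$ with stepsize $\lambda_0$. Denote the gaps by $\Delta_j$ and the gradient mappings by $\mathcal G_j$. Smoothness and the PŁ condition give
$$\Delta_j-\Delta_{j+1}\ge\tfrac{\lambda_0}2\|\mathcal G_j\|^2\ge\tfrac12\|y_{j+1}-y_j\|\sqrt{2\mu\Delta_j}.$$
They also give $\Delta_{j+1}\le(1-\lambda_0\mu)\Delta_j$, so $\Delta_j\to0$. If some $\Delta_j$ is zero, the sequence stops moving.

Since $\Delta_j-\Delta_{j+1}\le2\sqrt{\Delta_j}(\sqrt{\Delta_j}-\sqrt{\Delta_{j+1}})$, the path has length at most $4\sqrt{\Delta_0/(2\mu)}$. Its limit is a maximizer. Hence
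$$\operatorname{dist}(y,\mathcal Y^\star(x'))\le2\|\mathcal G_0\|/\mu.\tag{4}$$

Let $D=\Phi-f(\cdot,y)$, and let $y^\star$ be a nearest point of $\mathcal Y^\star(x')$ to $y$. Integrating $\nabla_yf$ along $[y,y^\star]$ shows that $f(\cdot,y^\star)-f(\cdot,y)$ is $\ell\|y^\star-y\|$-Lipschitz. This function lies below $D$ and agrees with it at $x'$. If $D$ is differentiable at the interior point $x'$, it follows that $\|\nabla D(x')\|\le\ell\|y^\star-y\|$.

For $x'\in x+\delta\mathbb B$, we have $\|\mathcal G_0\|\le\|\mathcal G_{y,\lambda_0}(y,\nabla_yf(x,y))\|+\ell\delta$. The function $D$ is Lipschitz, so
$$\nabla\Phi_\delta(x)-\nabla_xf_\delta(x,y)=\mathbb E\nabla D(x+\delta h).$$
Combining these facts with (4) proves the claim. □

### C.2 PROOF OF PROPOSITION 4.3

*Proof.* The last term of (1) has Hessian norm at most $CC_F$, so $A=CC_F+1$ gives 1-strong concavity. That term vanishes near $z=x$. This identifies the maximizer and the value function.

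For a unit vector $u$,
$$g(x+u,x)=\tfrac12\|x\|^2+\tfrac{1-A}2+\langle x-F(x),u\rangle.$$
Multiply by $d\,u$ and average over the sphere, using $\mathbb Euu^\top=I/d$. □

### C.3 RESCALING

Let $\Lambda\ge1$. Call a smooth function $g$ on $\mathbb R^{d_1}\times\mathbb R^{d_2}$ *Λ-admissible* if $\|\nabla^2g\|\le\Lambda$ and some linear map $z^\star$ of norm at most 2 satisfies
$$g(x,z^\star(x))=\tfrac12\|x\|^2,\qquad\langle\nabla_zg(x,z),z^\star(x)-z\rangle\ge\tfrac14\|z-z^\star(x)\|^2.\tag{5}$$

**Lemma C.1.** Let $g$ be Λ-admissible and let $s\ge1$. Put $\ell'=\ell/(4\Lambda^2)$, $R=20\Lambda^2s$, and
$$f(x,y)=s\ell'\delta^2g\Big(\frac x\delta,\frac y{s\delta}\Big),\qquad\mathcal X=R\delta\,\mathbb B,\qquad\mathcal Y=2(R+2)s\delta\,\mathbb B.$$

1. Assumption 3.1 holds with $\mu=\ell/(256\Lambda^3s)$, $\bar\lambda=1/\ell$, $\bar\delta=2\delta$ and $L\le C\Lambda s^2\ell\delta$. The gradient $\nabla_xf$ is $s\ell$-Lipschitz. The inner maximizer is unique and linear in $x$, and $\Phi(x)=s\ell'\|x\|^2/2$.
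2. Let $(x,y)=(\delta\bar x,s\delta z)$ be feasible, and let $0\le\varepsilon\le1$. If $\min\{\mathcal R_\delta,\mathcal S_\delta\}\le\varepsilon s\ell'\delta$, then $\|\nabla_xg_1(\bar x,z)\|\le\varepsilon$. If $\mathcal R_\delta\le\varepsilon s\ell'\delta$, then also $\|z-z^\star(\bar x)\|\le8s\varepsilon$.

*Proof.* Integrating (5) along rays shows that $z^\star(\bar x)$ is the unique maximizer of $g(\bar x,\cdot)$. Hence $\nabla_zg=0$ and $\nabla_xg=\bar x$ at $(\bar x,z^\star(\bar x))$. The corresponding $y$ is feasible for every $x\in\mathcal X_{2\delta}$. The Lipschitz bounds follow from
$$\nabla_xf=s\ell'\delta\,\nabla_xg,\qquad\nabla_yf=\ell'\delta\,\nabla_zg,\qquad\nabla g(0,0)=0.$$

Write $e=z-z^\star(\bar x)$. An ascent step of size $\lambda\le1/\ell$ in $y$ is a step of size $\lambda'=\lambda\ell'/s\le1/(4\Lambda^2)$ in $z$. By (5) and nonexpansiveness of projection, the next point satisfies
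$$\|z^+-z^\star(\bar x)\|^2\le(1-\lambda'/2+\lambda'^2\Lambda^2)\|e\|^2\le(1-\lambda'/4)\|e\|^2.$$
Thus $\|z^+-z\|\ge\lambda'\|e\|/8$. Equivalently,
$$\|\mathcal G_{y,\lambda}(y,\nabla_yf)\|\ge\ell'\delta\|e\|/8.\tag{6}$$
The gap is at most $s\ell'\delta^2\Lambda\|e\|^2/2$. This proves the PŁ inequality and completes part 1.

For part 2, the final assertion follows from (6). Since $\|\nabla_zg_1-\nabla_zg\|\le\Lambda$, a bound on either residual gives $\|e\|\le8(s+\Lambda)$. Therefore $p=\nabla_xg_1(\bar x,z)$ satisfies
$$\|p-\bar x\|\le\Lambda(1+\|e\|)\le17\Lambda^2s.$$
Set $\gamma'=\gamma s\ell'\le s$, $\bar x^+=\mathcal P_{R\mathbb B}(\bar x-\gamma'p)$, and $v=(\bar x-\bar x^+)/\gamma'$. By hypothesis, $\|v\|\le\varepsilon\le1$.

Suppose $\|\bar x^+\|=R$. Then $v-p$ is a nonnegative multiple of $\bar x^+$, so
$$\|v\|\ge\langle p,\bar x^+\rangle/R\ge R-\|p-\bar x^+\|\ge3\Lambda^2s-s\ge2.$$
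This is a contradiction. Hence the projection is inactive and $p=v$. □

## D TECHNICAL LEMMAS FOR THE LOWER BOUNDS

### D.1 A SMOOTH VECTOR FIELD WITH HIDDEN ZEROS

**Lemma D.1.** There are universal constants $c_0\in(0,1)$ and $R_0$ such that, for all large $n$, some random smooth map $F:\mathbb R^n\to\mathbb R^n$ has the following properties. Write $V(z)=z-F(z)$.

1. The map $F$ vanishes outside $3\mathbb B$, and $F,DF,D^2F$ are bounded by $C$.
2. On the cube $\|z\|_\infty\le R_0/\sqrt n$,
$$|V_j|\le C/\sqrt n,\qquad|\partial_iV_j|\le C(\mathbf 1_{i=j}+1/n),$$
and $z_jV_j(z)\ge0$ whenever $|z_j|=R_0/\sqrt n$.
3. A randomized algorithm making at most $e^{n/2000}$ local queries ever queries a point with $\|V\|\le c_0$ with probability at most $e^{-n/1000}$.

*Proof.* **The curve.** Let $N=\lfloor e^{n/1000}\rfloor$, and draw $u_1,\dots,u_N$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, all distinct pairs satisfy $|\langle u_i,u_j\rangle|\le1/10$, except with probability at most $N^2e^{-n/200}$. On the exceptional event set $F=0$. Otherwise, the Gram matrix of any six of these vectors has least eigenvalue at least $1/2$.

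Consider the path that equals $tu_1$ for $t\le1$, equals $u_i$ at time $i$, and is linear between consecutive integers. Convolve it with a fixed smooth even probability density supported in $[-1/4,1/4]$. This gives
$$\Gamma(t)=\sum_i\phi_i(t)u_i,\qquad t\le N-1,$$
with the following properties.

- For $t\le3/4$, $\Gamma(t)=tu_1$.
- At each $t$, the vector $\phi(t)$ and its derivatives are supported on a common set of at most three indices. We have $\|\Gamma'\|\le2$, and each higher derivative is bounded independently of $n$.
- The identity $\sum_ii\phi_i(t)=t$ holds.
- The sum $\sum_i\phi_i(t)$ is nondecreasing, is at least $1/2$ for $t\ge1/2$, and equals 1 for $t\ge5/4$.

Let $h=t-t'>0$. Take $i_0=t'$ if $t'\ge5/4$, and $i_0=0$ otherwise. Then $h=\sum_i(i-i_0)(\phi_i(t)-\phi_i(t'))$. At most six of the differences are nonzero, and their indices satisfy $|i-i_0|\le h+3$. Cauchy–Schwarz and the Gram bound give
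$$\|\Gamma(t)-\Gamma(t')\|\ge\frac h{4(h+3)},\qquad\|\Gamma'\|\ge\frac1{12}.\tag{7}$$

**The tube.** Fix a small universal $r\le1/20$, and suppose $\operatorname{dist}(z,\Gamma)<r$. By (7), the times with $\|z-\Gamma(t)\|<r$ span an interval of length at most $40r$. On that interval $\|z-\Gamma(t)\|\le81r$. For small $r$, therefore,
$$\tfrac{d^2}{dt^2}\tfrac12\|z-\Gamma(t)\|^2=\|\Gamma'\|^2-\langle z-\Gamma,\Gamma''\rangle\ge1/288.$$
So $z$ has a unique nearest time $t=t(z)$. Put $\nu=z-\Gamma(t)$ and $\rho=\|\nu\|$. Where $t<N-1$, we have $\nu\perp\Gamma'$, and the implicit function theorem gives
$$\nabla t=\frac{\Gamma'}{\|\Gamma'\|^2-\langle\nu,\Gamma''\rangle},\qquad\nabla(\rho^2)=2\nu.\tag{8}$$
Thus $t$, $\nu$ and $\rho^2$ are smooth there, with first and second derivatives bounded by $C$.

**The field.** Choose smooth cutoffs as follows.

- The function $\chi(t)\in[0,1]$ equals 1 on $[-1,N-3]$ and vanishes outside $[-2,N-2]$. Its derivative bounds do not depend on $N$.
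- The function $\alpha(\rho)\in[-1,1]$ equals $-1$ on $[0,r/5]$ and 1 on $[2r/5,3r/5]$. It is nonnegative thereafter and vanishes beyond $4r/5$.
- The function $\beta(\rho)\in[0,1]$ equals 1 on $[0,2r/5]$ and vanishes beyond $3r/5$.

With $K=15/r$, set $F=0$ outside the tube and
$$F(z)=-K\chi(t)\,[\alpha(\rho)\Gamma'(t)+\beta(\rho)\nu]$$
inside it. The cutoffs α and β are smooth functions of $\rho^2$, so property 1 follows from (8).

Property 2 is immediate outside the tube. Inside it,
$$V=(1+K\chi\beta)z+K\chi(\alpha\Gamma'-\beta\Gamma).$$
The second term has sup norm at most $4K/\sqrt n$. Taking $R_0=4K$ gives the sign condition and the bound on $V_j$. Apart from the explicit factor $z_j$, the coordinate $V_j$ depends on $z$ only through $(t,\rho^2)$. On the cube, its partial derivatives in these two variables are $O(n^{-1/2})$. So are all coordinates of the two gradients in (8). The chain rule proves property 2.

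**Location of approximate zeros.** We claim that $\|V(z)\|\ge r/5$ unless $z$ lies in the tube with $t>N-3$.

- Outside the tube, $V=z$. Since $\Gamma(0)=0$, its norm is at least $r$.
- If $t\le1/2$, then $V=(t+K\chi\alpha)u_1+(1+K\chi\beta)\nu$ is an orthogonal decomposition. Either $\rho\ge r/5$, or $\alpha=-1$ and $t-K\chi\le-1$.
- If $1/2\le t\le N-3$ and $\rho\le3r/5$, then either $|\alpha|=1$ or $\beta\rho\ge r/5$. Hence $\|F\|\ge Kr/5=3$, while $\|z\|\le2$.
- If $1/2\le t\le N-3$ and $\rho>3r/5$, then $V=\Gamma+K\alpha\Gamma'+\nu$ with $\alpha\ge0$. The vector $\phi+K\alpha\phi'$ has at most three nonzero entries, and they sum to at least $1/2$. Hence $\|V\|\ge1/(2\sqrt6)-r>r$.

Set $c_0=r/6$.

**Queries.** Suppose $t\ge3/2$, and let $i\ge2$ be a nearest integer to $t$. Then $\phi(t)$ is a probability vector with $\phi_i(t)\ge1/2$. Consequently, $\|z-\Gamma(t)\|<r$ implies
$$\langle u_i,z\rangle\ge\tfrac12-\tfrac1{20}-r>\tfrac13.$$
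For $1\le j\le N-4$, call $z$ *$j$-regular* if $\|z\|>3$ or if $\langle u_i,z\rangle<1/3$ for all $i>j$. Such a point is at distance at least $r$ from $\Gamma(t)$ for all $t\ge j+1/2$. It therefore satisfies $\|V(z)\|>c_0$. The local answer at $z$ can also be computed from the earlier part of the curve, and hence from $u_1,\dots,u_{j+1}$.

Fix the algorithm's random seed. Consider a simulated run in which query $j$ is answered by that computation, with an arbitrary fixed answer whenever the computation is undefined. The $j$th simulated query depends only on $u_1,\dots,u_j$. By Hoeffding's inequality, it fails to be $j$-regular with probability at most $Ne^{-n/162}$.

If no such failure occurs and the vectors are nearly orthogonal, the simulated and true runs agree by induction. The success probability is thus at most $N^2(e^{-n/200}+e^{-n/162})\le e^{-n/1000}$. □

### D.2 PROOF OF LEMMA 4.4

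*Proof.* **Construction.** Take $F$ and $V$ from Lemma D.1, and put $\tau=c_0/2$. Fix three smooth cutoffs.

- The map $\omega(p)$ is $p$ times a radial cutoff with values in $[0,1]$. It equals $p$ on $\mathbb B$ and vanishes outside $2\mathbb B$.
- The function $\theta\in[-1,1]$ equals $-1$ on $(-\infty,1/2]$ and 1 on $[1,\infty)$.
- The function $\varsigma\in[0,1]$ equals 1 on $(-\infty,-\tau]$ and 0 on $[\tau,\infty)$.

The variables are $p_{ji},q_{ji}\in\mathbb R^n$ for $1\le j\le n$ and $-k\le i\le k$, where $k\ge2$ is chosen below. Variables with the same $j$ form a block. Define
$$m_j=\sum_i\|p_{ji}\|^2,\qquad\zeta_j=\frac{R_0\theta(m_j)}{\sqrt n},\qquad\pi_j=\varsigma\big(\sqrt n\,V_j(\zeta)\big),\qquad H_j=\sum_i\langle\omega(p_{ji}),F(q_{ji})\rangle,$$
and
$$W=\sum_{j,i}\Big(\langle p_{ji},q_{ji}\rangle+\frac{i\tau}2\|p_{ji}\|^2\Big)-U,\qquad U=\sum_j\pi_jH_j.$$
The point ζ always lies in the cube of Lemma D.1(2). Differentiation gives
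$$\nabla_{q_{ji}}W=p_{ji}-\pi_jDF(q_{ji})^\top\omega(p_{ji}),\tag{9}$$
$$\nabla_{p_{ji}}W=q_{ji}-\pi_jD\omega(p_{ji})^\top F(q_{ji})+(i\tau+E_j)p_{ji},\tag{10}$$
where
$$E_j=-2R_0\theta'(m_j)\sum_{j'}H_{j'}\,\varsigma'\big(\sqrt nV_{j'}(\zeta)\big)\,\partial_jV_{j'}(\zeta).$$
By Lemma D.1(2),
$$|E_j|\le C\Big(|H_j|+\frac1n\sum_{j'}|H_{j'}|\Big).\tag{11}$$

**Decoding a stationary point.** Suppose $\|\nabla W\|\le\varepsilon\sqrt n$ with $\varepsilon\le1$. Let $\varepsilon_j$ be the norm of block $j$ of the gradient. Until $k$ is fixed, all constants are independent of $k$.

If $F(q_{ji})\ne0$, then $\|q_{ji}\|\le3$, and (10) gives $|i\tau+E_j|\,\|p_{ji}\|\le C+\varepsilon_j$. The numbers $i\tau+E_j$ form a progression with spacing τ. Hence
$$|H_j|\le C\sum_i\min\Big\{1,\frac{1+\varepsilon_j}{|i\tau+E_j|}\Big\}\le C(1+\varepsilon_j)\log k.$$
Call $j$ *good* if $\varepsilon_j\le\tau$. The average of the $\varepsilon_j$ is at most 1, so (11) gives $|E_j|\le C\log k$ for good $j$. Fix a universal $k$ for which this bound is at most $k\tau$.

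Assume that $\|V(q_{ji})\|>c_0$ for all $j,i$. Let $j$ be good. Two cases are impossible.

- If $\sqrt nV_j(\zeta)\ge\tau$, then $\pi_j=0$. Equation (9) gives $m_j\le\tau^2\le1/2$, so $\zeta_j=-R_0/\sqrt n$. The sign condition then forces $V_j(\zeta)\le0$.
- If $\sqrt nV_j(\zeta)\le-\tau$, then $\pi_j=1$. The sign condition excludes $\zeta_j=R_0/\sqrt n$, so $m_j<1$ and every $D\omega(p_{ji})$ is the identity. Choose $i$ with $|i\tau+E_j|\le\tau$. Equation (10) gives $\|V(q_{ji})\|\le2\tau=c_0$.

Thus $|V_j(\zeta)|<\tau/\sqrt n$ for every good $j$. At most $n\varepsilon^2/\tau^2$ indices are not good. For a small universal ε,
$$\|V(\zeta)\|^2\le\tau^2+C\varepsilon^2/\tau^2\le c_0^2.$$
We conclude that one of the points $\zeta,q_{ji}$ always satisfies $\|V\|\le c_0$.

**Derivative bounds.** Differentiate along a line with unit direction whose block norms are $v_j$, so that $\sum_jv_j^2=1$. Both $H_j$ and $\theta(m_j)$ depend only on block $j$. They are bounded by $C$, as are their first two derivatives. Therefore
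$$|\dot H_j|+\sqrt n|\dot\zeta_j|\le Cv_j,\qquad|\ddot H_j|+\sqrt n|\ddot\zeta_j|\le Cv_j^2.$$
It follows that $\|\dot\pi\|\le C$. By Lemma D.1(2), the absolute column sums of $DV(\zeta)$ are bounded. Hence
$$\|\ddot\pi\|_1\le Cn\|\dot\zeta\|^2+C\sqrt n\big(\|D^2V[\dot\zeta,\dot\zeta]\|_1+\|\ddot\zeta\|_1\big)\le C,$$
where we used $\|D^2V[\dot\zeta,\dot\zeta]\|_1\le C\sqrt n\|\dot\zeta\|^2$. The product rule now gives $|U|\le Cn$, $\|\nabla U\|\le C\sqrt n$ and $\|\nabla^2U\|\le C$.

**Normal form.** Substitute
$$p_{ji}=\sqrt{n/2}\,(a_{ji}+b_{ji}),\qquad q_{ji}+\tfrac{i\tau}2p_{ji}=\sqrt{n/2}\,(a_{ji}-b_{ji}).$$
This substitution is $\sqrt n$ times a linear map whose norm and inverse norm are at most $C$. Then $G=W/n$ has the stated form with $P=-U/n$, and $P$ has the stated bounds. Also $\|\nabla W\|\le C\sqrt n\|\nabla G\|$, so we may take $c_1=\varepsilon/C$.

A local query to $G$ needs only the $(2k+1)n+1$ local queries to $F$ at ζ and the $q_{ji}$. Treat the algorithm's output as one more query and apply Lemma D.1(3). □

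## E PROOFS OF THE MAIN RESULTS

### E.1 PROOF OF THEOREM 5.1

*Proof.* At iteration $t$, write
$$X=\frac{\|x_{t+1}-x_t\|}{\gamma_0},\quad Y=\frac{\|y_{t+1}-y_t\|}{\lambda_0},\quad e_x=\|w_t-\nabla_xf_\delta\|,\quad e_y=\|v_t-\nabla_yf\|+\ell\delta.$$
Let $r=\nabla\Phi_\delta-\nabla_xf_\delta$. Then $\|v_t-\nabla_yf_\delta\|\le e_y$, and Lemma 4.2 gives $\|r\|\le2\kappa(Y+e_y)$.

The potential has the $M$-Lipschitz gradient $(\nabla_xf_\delta+2r,-\nabla_yf_\delta)$. The projection inequalities are
$$\langle w_t,x_{t+1}-x_t\rangle\le-\gamma_0X^2,\qquad\langle v_t,y_{t+1}-y_t\rangle\ge\lambda_0Y^2.$$
Since $\gamma_0,\lambda_0\le1/M$ and $\lambda_0=384\kappa^2\gamma_0$,
$$\begin{aligned}\Psi_{t+1}-\Psi_t&\le-\tfrac{\gamma_0}2X^2+\gamma_0X(e_x+2\|r\|)-\tfrac{\lambda_0}2Y^2+\lambda_0Ye_y\\&\le-\tfrac{\gamma_0}4X^2+\gamma_0(e_x+4\kappa Y+4\kappa e_y)^2-\tfrac{\lambda_0}4Y^2+\lambda_0e_y^2\\&\le\gamma_0\big(-\tfrac14X^2-48\kappa^2Y^2+3e_x^2+432\kappa^2e_y^2\big).\end{aligned}$$
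We have $\mathbb Ee_x^2\le2d_1L^2/B_x$ and $\mathbb Ee_y^2\le2\sigma^2/B_y+2\ell^2\delta^2$. Sum over $t$ and use $\Psi\ge\inf_{\mathcal X}\Phi_\delta$. This bounds the average of $\mathbb E[X^2+\kappa^2Y^2]$ by the claimed expression.

By stepsize monotonicity, each of $\mathcal R_\delta$, $\mathcal S_\delta$ and $\mathfrak r_\Phi$ is at most $X+e_x+2\kappa(Y+e_y)$. The theorem follows. □

### E.2 PROOF OF COROLLARY 5.2

*Proof.* For part 1, apply Theorem 5.1 at radius $\delta'=\min\{\delta,c\epsilon/(\kappa\ell)\}$ to obtain $\mathbb E\mathcal R_{\delta'}\le\epsilon$. Then use $\|\nabla_xf_\delta-\nabla_xf_{\delta'}\|\le\ell_x\delta$ and $|\mathcal R_\delta-\mathcal S_\delta|\le\ell\delta$.

For part 2, let $\eta=\min\{\ell,\epsilon/(2\operatorname{diam}\mathcal Y)\}$ and $\tilde f=f_\delta-\frac\eta2\|y-y_0\|^2$. Denote its inner maximizer by $\tilde y(x)$ and its value function by $\tilde\Phi$. Strong concavity makes $\tilde y$ an $(\ell/\eta)$-Lipschitz map, and Danskin's theorem gives $\nabla\tilde\Phi(x)=\nabla_x\tilde f(x,\tilde y(x))$.

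For $\lambda_0\le1/(2\ell)$, the standard strongly concave error bound reads
$$\|y-\tilde y(x)\|\le\tfrac2\eta\|\mathcal G_{y,\lambda_0}(y,\nabla_y\tilde f)\|.$$
So the tracking inequality holds for $(\tilde\Phi,\tilde f)$ with $\kappa=\ell/\eta$ and without the term $\ell\delta$. Querying inner gradients at $x+\delta h$ gives an unbiased estimator of $\nabla_y\tilde f$ with variance at most $\sigma^2+\ell^2\delta^2$.

Repeat Section E.1 with this estimator, the potential $2\tilde\Phi-\tilde f$, and $M$ increased by $2\ell^2/\eta$. No bias term remains, so the expected residual of $\tilde f$ can be reduced to $\epsilon/2$. Removing the regularizer adds at most $\epsilon/2$. □

### E.3 PROOF OF THEOREM 5.3

*Proof.* Let $C_1$ be a large universal constant. Choose the largest $n$ with $m=(2k+1)n^2\le d_1/C_1$, so that $n\ge c\sqrt{d_1}$. Take $P$ from Lemma 4.4, and define $g$ by (2) with $w\in\mathbb R^{d_1-2m}$.

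**Admissibility.** Set $z^\star(x)=(2b,w)$ and $(e_1,e_2)=z-z^\star(x)$. Since $\psi_1$ vanishes near 0, we have $g(x,z^\star(x))=\frac12\|x\|^2$ and $\psi_1(e_2)+\|\nabla\psi_1(e_2)\|\le C\|e_2\|$. Therefore
$$\langle\nabla_zg,z^\star(x)-z\rangle\ge\tfrac12\|e_1\|^2+(A-C)\|e_2\|^2-C\|e_1\|\|e_2\|.$$
For a large universal $A$, the right side is at least $\frac14(\|e_1\|^2+\|e_2\|^2)$. The Hessian of $g$ is bounded by a universal constant. Hence $g$ is Λ-admissible for a universal Λ, which we take large enough to serve in Section E.4 as well.

**Effect of smoothing.** Direct differentiation gives
$$\nabla_{(a,b)}g(x,z)=\nabla G(a,b-z_1)-\big(1-\psi_1(z_2-w)\big)\nabla P(a,b-z_1).$$
Let $h=(h_{ab},h_w)$ be uniform on the unit ball. Averaging yields
$$\|\nabla_{(a,b)}g_1(x,z)-\nabla G(a,b-z_1)\|\le C\,\mathbb E\|h_{ab}\|+C\Pr\big(\|z_2-w-h_w\|\le\tfrac14\big).$$
The expectation is at most $\sqrt{2m/d_1}$.

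Anderson's inequality (Anderson, 1955) says that, under the uniform law on a centered ball, translating a symmetric convex set cannot increase its probability. The last probability is therefore at most $\Pr(\|h_w\|\le1/4)$. The nonnegative variable $1-\|h_w\|^2$ has mean $(2m+2)/(d_1+2)$, so Markov's inequality bounds this probability by $5m/d_1$. For large $C_1$, we obtain
$$\|\nabla_{(a,b)}g_1(x,z)-\nabla G(a,b-z_1)\|\le c_1/2\qquad\text{for all }(x,z).\tag{12}$$

**Reduction.** Put $\kappa_0=256\Lambda^3$ and $s=\min\{\kappa/\kappa_0,\ell_x/\ell\}\ge1$. Lemma C.1(1) gives items 1 and 2 of the theorem.

Let $\varepsilon=\min\{1,c_1/2\}$. Then $\varepsilon s\ell'\delta\ge c\min\{\kappa\ell,\ell_x\}\delta$. By Lemma C.1(2) and (12), any output satisfying the inequality in item 3 yields a point with $\|\nabla G\|\le c_1$. Each local query to $f$ is answered by one local query to $G$. Lemma 4.4 completes the proof. □

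### E.4 PROOFS OF THEOREM 5.4 AND COROLLARY 5.5

*Proof of Theorem 5.4.* Take $F$ from Lemma D.1 with $n=d_1$, and define $g$ by (1). By Proposition 4.3, it is Λ-admissible with $z^\star(x)=x$. Apply Lemma C.1 with $s=1$. The resulting $f$ is jointly ℓ-smooth and $\ell'$-strongly concave in $y$.

If $\mathcal R_\delta\le\varepsilon\ell'\delta$ with $\varepsilon=c_0/(9\Lambda)$, then Lemma C.1(2) gives
$$\|V(\bar x)\|=\|\nabla_xg_1(\bar x,\bar x)\|\le\|\nabla_xg_1(\bar x,z)\|+\Lambda\|z-\bar x\|\le c_0.$$
Each local query to $f$ needs one local query to $F$. Treat the output as a final query and apply Lemma D.1(3). □

*Proof of Corollary 5.5.* Use (1) with a constant map $F\equiv F_0$, where $\|F_0\|=3$. Apply Lemma C.1 with $s=\kappa/\kappa_0$. A zero of $\mathcal R_\delta$ exists by compactness. Lemma C.1(2) with $\varepsilon=0$ and Proposition 4.3 force $z=\bar x=F_0$, so the zero is unique.

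At this point, $\partial_\delta\Phi=s\ell'\delta\,(F_0+\mathbb B)$. Since $3+4s<R$, the outer projection is inactive for every vector in this set. Hence $\mathfrak r_\Phi=2s\ell'\delta\ge c\kappa\ell\delta$. □
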